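# Global Approximation Guarantees for Stochastic Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization algorithms are local methods, and their analysis on non-convex problems usually stops at stationarity. Mairal (2013) observed that his stochastic scheme reaches much better solutions than its batch counterpart for sparse estimation with a logarithmic penalty, and left open whether theory could explain this. In this paper, we show that the stochastic scheme approximates the *global* minimum. The quality of a batch fixed point is governed by the slope of the penalty at zero. We prove that, for every concave penalty and every sequence of examples, the stochastic scheme is governed by the slope at the scale of a single update. We draw three consequences. First, we obtain a global bound for the original logistic regression algorithm on arbitrary data. Second, for the hinge loss, and for the logistic loss with one coin flip per example, we obtain approximation ratios that are independent of the dimension and of the correlations between features. On binary data with $s$ features per example, the ratio for the hinge loss matches NP-hardness up to a universal constant. Finally, we exhibit problems on which the stochastic scheme succeeds and every batch reweighting schedule fails.

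## 1 Introduction

Concave penalties are a standard tool for sparse estimation. They are usually handled by majorization-minimization [1]: one linearizes the penalty and solves a weighted $\ell_1$ problem, a procedure known as DC programming or reweighted $\ell_1$ [2, 3]. Mairal [4] introduced a stochastic version, which processes one example at a time and minimizes a running average of surrogates. In his experiments, it ended at clearly lower objective values than the batch method. Whether there is a theoretical reason for this is a question left open in Section 4.2 of [4].

Existing analyses do not distinguish the two methods. Those of stochastic surrogate algorithms bound a stationarity measure [4, 5, 6], and so does recent work on online DC optimization [7]. Statistical results control the solutions under restricted eigenvalue conditions [8, 9]. Without such conditions, bad local minima exist [10] and exact minimization is NP-hard [11].

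In this paper, we answer the question by comparing the stochastic iterates with the global minimum. The mechanism is the following. A batch method averages the gradients *before* comparing them with the slope of the penalty at zero, so a rare feature may never become active, however useful it is. In the stochastic scheme, one example moves the coefficient away from zero, to a region where the penalty is nearly flat. The coefficient may then survive until the feature occurs again. We turn this observation into a deterministic inequality, using a potential function that is constant wherever the penalty is steep.

We then apply the inequality to the penalty $\lambda\sum_j\log(1+|\theta[j]|/\varepsilon)$. On binary data with $s$ features per example, the scheme competes with all vectors whose entries are bounded by $B$, within a factor $O(sB+\log(1+B/\varepsilon))$ and after $\lceil B/\lambda\rceil$ iterations. This holds for the hinge loss, and for the logistic loss with randomized slopes. The linear dependence on $s$ cannot be improved in polynomial time, whereas the batch method can lose a factor of nearly $1/\varepsilon$ even when $s=B=1$. To our knowledge, no approximation ratio was previously known for a stochastic majorization-minimization algorithm on these problems.

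The closest earlier result is the regret bound for the truncated gradient method [12]. It allows a non-convex shrinkage, but charges the competitor at the full slope wherever the iterate is small. Our Lemma B.2 adapts the usual argument of [12, 13], and the new ingredient is Lemma B.3. Ratios like ours are classically obtained by solving a convex relaxation and rounding its solution [14, 15], and our trade-off resembles the rent-or-buy problem [16]. Other explanations for the benefit of noise rely on injected Gaussian noise [17] or assume a benign smoothed objective [18]. A separation between batch and incremental updates was recently obtained for $k$-means in a Gaussian model [19].

Section 2 recalls the two algorithms and Section 3 gives the main inequalities. Section 4 presents applications and lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Batch and Online DC Programming

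We consider the problem

$$\min_{\theta\in\mathbb R^p}\ \big[F(\theta)\triangleq f(\theta)+\psi(\theta)\big],\qquad \psi(\theta)\triangleq\sum_{j=1}^p\phi(|\theta[j]|),$$

where $f$ is the expectation of a convex non-negative loss. A finite training set corresponds to its empirical distribution. We make the following assumption:

**(A)** $\phi$ is concave, non-decreasing and differentiable on $[0,\infty)$, with $\phi(0)=0$ and $\phi'(0)<\infty$. The weights $w_n$ used below are non-increasing and lie in $(0,1]$.

Our main example is $\phi(t)=\lambda\log(1+t/\varepsilon)$, which is the penalty of [4] shifted so that it vanishes at zero. We also define

$$\psi_0(\theta)\triangleq\sum_j|\theta[j]|\,\phi'(|\theta[j]|),\qquad G\triangleq f+\psi_0 .$$

For the logarithmic penalty, $\psi_0(\theta)=\lambda\sum_j|\theta[j]|/(|\theta[j]|+\varepsilon)$ is a smoothed version of $\lambda\|\theta\|_0$.

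• **The batch scheme.** The iterate $\theta_n$ minimizes $f(\theta)+\sum_j\phi'(|\theta_{n-1}[j]|)\,|\theta[j]|$. Comparing a fixed point $\theta$ with any vector $u$ gives

$$G(\theta)\le f(u)+\phi'(0)\|u\|_1. \tag{1}$$

For the logarithmic penalty, $\phi'(0)=\lambda/\varepsilon$.

• **The online scheme.** Let $f_n$ be the loss on the $n$-th example, and let $-d_n$ be a subgradient of $f_n$ at $\theta_{n-1}$. Up to a constant, the surrogate of [4] is

$$g_n(\theta)=-d_n^\top\theta+\frac L2\|\theta-\theta_{n-1}\|_2^2+\sum_j\phi'(|\theta_{n-1}[j]|)\,|\theta[j]|.$$

The iterate $\theta_n$ minimizes $\bar g_n=(1-w_n)\bar g_{n-1}+w_ng_n$, where $\bar g_0(\theta)=\frac L2\|\theta-\theta_0\|_2^2$. Algorithm 1 gives the closed form. Throughout, we write

$$\gamma_n\triangleq w_n/L,\qquad \Gamma_N\triangleq\textstyle\sum_{n=1}^N\gamma_n,\qquad \tau\triangleq\phi'(0)/L .$$

> **Algorithm 1: Online DC Programming**
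>
> **input** $\theta_0$ (initial estimate); $N$ (number of iterations); $L>0$; weights $(w_n)_{n\ge1}$.
>
> 1. Set $z_0=\theta_0$ and $\eta_0=0$.
> 2. For $n=1,\dots,N$, compute $d_n$ and set, for all $j$,
>
> $$z_n=(1-w_n)z_{n-1}+w_n(\theta_{n-1}+d_n/L),$$
>
> $$\eta_n[j]=(1-w_n)\eta_{n-1}[j]+\gamma_n\phi'(|\theta_{n-1}[j]|),$$
>
> $$\theta_n[j]=\operatorname{sign}(z_n[j])\max\big(|z_n[j]|-\eta_n[j],\,0\big).$$
>
> **output** $\hat\theta$, equal to $\theta_{n-1}$ with probability $\gamma_n/\Gamma_N$.

Only the output rule differs from [4]. We never use the fact that the quadratic part of $g_n$ majorizes $f_n$, so non-smooth losses are allowed.

## 3 Global Analysis

The results of this section are deterministic. They hold for arbitrary directions $d_n$, and hence for any order of the data, including cyclic passes. For a competitor $u$ in $\mathbb R^p$, define

$$S_N(u)\triangleq\sum_{n=1}^N\gamma_n\Big(d_n^\top(u-\theta_{n-1})+\psi_0(\theta_{n-1})-\frac{\gamma_n}2\|d_n\|_2^2\Big)+\frac14\|\theta_N\|_2^2,$$

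$$D(u)\triangleq 2\|u\|_2^2+\|\theta_0\|_2^2+\gamma_1\psi(\theta_0).$$

When $-d_n$ is a subgradient, $d_n^\top(u-\theta_{n-1})\ge f_n(\theta_{n-1})-f_n(u)$. A bound on $S_N(u)$ therefore controls both the loss and the sparsity of the iterates.

### 3.1 Arbitrary Directions

**Proposition 3.1 (Main Inequality).**
*Under assumption **(A)**, for all $u$ in $\mathbb R^p$ and all $\kappa_1,\dots,\kappa_p>0$,*

$$S_N(u)\le D(u)+\sum_{n=1}^N\sum_{j=1}^p|u[j]|\Big(\gamma_n\phi'(\kappa_j)+I_{n,j}\min\big(\gamma_n|d_n[j]|,\ 2\kappa_j+3\tau\big)\Big),$$

*where $I_{n,j}=1$ if $\operatorname{sign}(u[j])\,\theta_{n-1}[j]<\kappa_j+\tau$, and $I_{n,j}=0$ otherwise.*

The scales $\kappa_j$ appear only in the analysis. Compared with (1), the slope $\phi'(0)$ has been replaced by $\phi'(\kappa_j)$. For the logarithmic penalty, this is at most $\lambda/\kappa_j$, whatever $\varepsilon$ is. The price is the last term, which is paid only when $d_n[j]\neq0$.

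### 3.2 Integer Directions

The last term disappears when the updates lie on a lattice.

**Proposition 3.2 (Main Inequality - Integer Directions).**
*Assume **(A)**, constant weights $w_n=w\ge16\,\phi'(0)$, and $d_n\in\mathbb Z^p$ for all $n$. With $\gamma\triangleq w/L$, for all $u$ in $\mathbb R^p$,*

$$S_N(u)\le D(2u)+2\,\Gamma_N\,\phi'(\gamma/16)\,\|u\|_1 .$$

## 4 Applications and Lower Bounds

We now introduce a second assumption:

**(B)** $\phi(t)=\lambda\log(1+t/\varepsilon)$, and the examples $(x_n,y_n)$ are i.i.d.

Let $q_j\triangleq\mathbb P(x[j]\ne0)$ be the frequency of feature $j$, and let

$$\Lambda_N\triangleq5+\log\big(1+\sqrt{\lambda\Gamma_N}/\varepsilon\big).$$

Batch iterations never increase $F$. The bounds on $F$ below thus also hold for every point that the batch scheme reaches from $\hat\theta$.

### 4.1 Logistic Regression

We start with the setting of the experiments in [4].

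**Proposition 4.1 (Global Bound - Logistic Loss).**
*Assume **(A)** and **(B)**. Let $f_n(\theta)=\log(1+e^{-y_nx_n^\top\theta})$, with $y_n=\pm1$ and $\|x_n\|_2\le1$. Let $\bar w$ be the mean of $w_1,\dots,w_N$. For any $u$, define*

$$\mathcal B\triangleq e^{\gamma_1/2}f(u)+\sum_j\beta_j|u[j]|+\frac{D(u)}{\Gamma_N},\qquad \beta_j\triangleq\sqrt{\frac{8L\lambda q_j}{\bar w}}+\frac{3q_j}{\bar w}\cdot\frac\lambda\varepsilon .$$

*Then $\mathbb E[G(\hat\theta)]\le\mathcal B$ and $\mathbb E[F(\hat\theta)]\le\Lambda_N\mathcal B$.*

The initial point is arbitrary and may be a bad local minimum. The slope $\lambda/\varepsilon$ of (1) is now multiplied by $q_j$, and the other part of $\beta_j$ does not involve $\varepsilon$. The gain is therefore largest for rare features, and the data sets of [4] all have densities below $0.2\%$.

With mini-batches of size $b$, the same proof applies with $\min(1,bq_j)$ in place of $q_j$. The advantage over (1) disappears once every batch contains every feature.

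### 4.2 Approximation Ratios for Classification

Let $f_n(\theta)=\ell(y_nx_n^\top\theta)$, with $y_n=\pm1$, where $\ell$ is the logistic loss or the hinge loss $\max(1-t,0)$. Proposition 3.1 favors a few large updates over many small ones. This suggests using

$$d_n=\xi_n\,y_nx_n,\qquad \xi_n\sim\text{Bernoulli}\big(|\ell'(y_nx_n^\top\theta_{n-1})|\big). \tag{2}$$

For the hinge loss, with the convention $\ell'(1)=0$, this is the ordinary subgradient direction, and Algorithm 1 is unchanged.

**Proposition 4.2 (Approximation Ratio).**
*Assume **(B)** and $\varepsilon\le1\le B$. Run $N=\lceil B/\lambda\rceil$ iterations from $\theta_0=0$, with the directions (2) and a constant weight $w\in(0,1]$. Let $\|u\|_\infty\le B$, and suppose that one of the following holds for some $K\ge1$:*

*(i) almost surely, $\|x\|_2\le1$ and $\sum_{j:\,x[j]\ne0}|u[j]|\le K$; moreover, $L=w$ and $\lambda\le w\varepsilon/(20K)$;*

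*(ii) almost surely, $x\in\{-1,0,1\}^p$ has at most $K$ non-zero entries; moreover, $L=wK$ and $\lambda\le w\varepsilon/16$.*

*Then,*

$$\mathbb E[F(\hat\theta)]\le60\log(1+B/\varepsilon)\,f(u)+960\,KB\,\psi(u).$$

In particular, $\mathbb E[F(\hat\theta)]\le O\big(KB+\log(1+B/\varepsilon)\big)\min F$ whenever a global minimizer satisfies the conditions on $u$. Nothing is assumed about the labels or about the correlations between features. In case (i), the ratio does not even depend on how many irrelevant features an example contains.

Some condition of the form $\lambda\lesssim\varepsilon$ is needed. Indeed, if $\lambda\ge\varepsilon$, then $|z_n[j]|\le\eta_n[j]$ by induction, and the algorithm never leaves zero.

### 4.3 Least Squares

For the square loss, curvature can replace both the coin flips and the upper bound on the coefficients.

**Proposition 4.3 (Approximation Ratio - Square Loss).**
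*Assume **(B)**. Let $f_n(\theta)=\frac12(y_n-x_n^\top\theta)^2$, with $\|x_n\|_2\le1$ and $\mathbb E[y^2]<\infty$. Use a constant weight $w\in(0,1]$ with $\gamma\triangleq w/L<1$. Let $u$ have support $S$, and suppose that, for some $\mu\in(0,1]$,*

$$\mathbb E[(x^\top v)^2]\ge\mu\sum_{j\in S}q_jv[j]^2\quad\text{for all } v\in\mathbb R^p,\qquad \min_{j\in S}|u[j]|\ge\frac{20\lambda}{\mu w\varepsilon}.$$

*Then $\mathbb E[G(\hat\theta)]\le\mathcal B$ and $\mathbb E[F(\hat\theta)]\le\Lambda_N\mathcal B$, where*

$$\mathcal B\triangleq\frac1{1-\gamma}\Big(f(u)+\frac{20\lambda|S|}{\mu\gamma}+\frac{D(u)}{\gamma N}\Big).$$

In contrast to [9], the curvature of the loss does not have to dominate the concavity $\lambda/\varepsilon^2$ of the penalty.

### 4.4 Lower Bounds

One could hope to repair the batch method by tuning it. We call a *batch reweighting scheme* any method that starts from $\theta_0=0$ and takes for $\theta_n$ a minimizer of

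$$f(\theta)+\sum_j\omega_n(|\theta_{n-1}[j]|)\,|\theta[j]|,$$

where each $\omega_n$ is a positive non-increasing function, possibly chosen with full knowledge of the data. This covers $\ell_1$ warm starts and all continuation rules for $\lambda$ and $\varepsilon$.

**Proposition 4.4 (Failure of Batch Schemes).**

*(i) For every $\varepsilon\in(0,1]$, there is a hinge-loss instance of Proposition 4.2(ii), with $K=B=w=1$, such that*

$$F(0)=1,\qquad \min_{\|u\|_\infty\le1}F(u)\le2\varepsilon\log(1+1/\varepsilon).$$

*Zero is a strict local minimum, which the batch scheme of Section 2 does not leave.*

*(ii) For every integer $m\ge2$, there is a logistic regression problem with unit-norm examples, $\varepsilon=1/m$ and $\lambda=1/m^2$, on which all iterates of all batch reweighting schemes satisfy $F(\theta_n)\ge0.4$. On the same problem, Algorithm 1 with $\theta_0=0$, $L=1/4$, $N=m^2$ and non-increasing weights in $[1/2,1]$ satisfies*

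$$\mathbb E[F(\hat\theta)]=O\big(\log^2(m)/\sqrt m\big).$$

The weights $w_n=\sqrt{(n_0+1)/(n_0+n)}$ of [4] are admissible in (ii) when $n_0\ge m^2$. Our last result shows that the dependence on $K$ in Proposition 4.2(ii) is optimal.

**Proposition 4.5 (Optimality of the Ratio).**
*Fix an integer $s\ge3$. Consider the hinge loss on training sets of $m$ vectors in $\{0,1\}^p$, each with $s$ ones, and take $\varepsilon=s^{-2}$ and $\lambda=1/(16s^2m)$. Then Algorithm 1 achieves*

$$\mathbb E[F(\hat\theta)]\le\rho\min_{\|u\|_\infty\le1}F(u)$$

*with $\rho=960s$, in $16s^2m$ iterations. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves this with a constant $\rho<(s-1)/3$.*

## 5 Conclusion

We have shown that online DC programming has global guarantees that batch reweighting lacks, and that its approximation ratio can be optimal among polynomial-time algorithms. The cause is the size of the individual updates: randomness plays no role in the main inequalities.

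Our results have three limitations. They concern a randomly chosen iterate, not the last one. The constants are not optimized, and do not predict the numerical gap reported in [4]. Finally, Proposition 4.4(ii) uses an exact symmetry, and does not cover randomly perturbed batch methods. The behavior of the last iterate as the weights vanish seems to us the most interesting remaining question.

## References

[1] K. Lange, D. R. Hunter, and I. Yang. Optimization transfer using surrogate objective functions. *J. Comput. Graph. Stat.*, 2000.

[2] E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.

[3] G. Gasso, A. Rakotomamonjy, and S. Canu. Recovering sparse signals with a certain family of nonconvex penalties and DC programming. *IEEE Trans. Signal Process.*, 2009.

[4] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. In *NIPS*, 2013.

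[5] H. Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[7] J. Ji, J.-S. Pang, and R. Xu. Online optimization of difference-of-convex compositions with smooth mappings. arXiv:2607.19553, 2026.

[8] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.*, 2010.

[9] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 2015.

[10] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

[11] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. In *ICML*, 2017.

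[12] J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *J. Mach. Learn. Res.*, 2009.

[13] J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *J. Mach. Learn. Res.*, 2009.

[14] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, 1982.

[15] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

[16] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

[17] Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In *COLT*, 2017.

[18] R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: when does SGD escape local minima? In *ICML*, 2018.

[19] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

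[20] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

## A Mathematical Background and Useful Results

**Lemma A.1 (A Bound on the Logarithm).** *For all $t\ge0$ and $b>0$,*

$$\log(1+t/\varepsilon)\le\big(1+\log(1+b/\varepsilon)\big)\frac t{t+\varepsilon}+\frac{t^2}{b^2}.$$

*Proof.* For $r\ge0$, the inequality $\log(1+r)\le r$ gives $\log(1+r)\le\frac r{1+r}(1+\log(1+r))$. This proves the claim, without the last term, for $t\le b$. For $t>b$, we have $\log(1+t/\varepsilon)\le\log(1+b/\varepsilon)+\log(t/b)$. We conclude by using the case $t=b$, the monotonicity of $t/(t+\varepsilon)$, and $\log(t/b)\le t^2/b^2$. ∎

**Lemma A.2 (Margin Shifts).** *Let $\ell$ be the logistic or the hinge loss. For all real $t,t'$,*

$$|\ell'(t)|\,(t'-t)\ge\ell(t)-\ell(t'),\qquad \ell(2t-1)\le6\,\ell(t).$$

*For the logistic loss and $c\ge0$, we also have $\ell(t-c)\le e^c\ell(t)$.*

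*Proof.* The first inequality follows from convexity, since $\ell'\le0$. The last one follows from $1+ar\le(1+r)^a$, with $a=e^c$ and $r=e^{-t}$. For the hinge loss, $\ell(2t-1)=2\ell(t)$. For the logistic loss, $\ell(2t-1)\le e\,\ell(2t)\le2e\,\ell(t)$, because $1+e^{-2t}\le(1+e^{-t})^2$. ∎

**Theorem A.1 (Hypergraph Vertex Cover [20]).** *For every integer $s\ge3$ and every $\nu>0$, it is NP-hard to approximate the minimum vertex cover of an $s$-uniform hypergraph within a factor $s-1-\nu$.*

## B Auxiliary Lemmas

In Lemmas B.1 and B.3, we fix one coordinate and omit its index. We write

$$h_n\triangleq\phi'(|\theta_n|),\qquad r_n\triangleq z_n-\eta_n,\qquad \tilde r_n\triangleq r_{n-1}-\gamma_nh_{n-1}.$$

Note that $r_0=\theta_0$ and $0\le\gamma_nh_{n-1}\le\tau$.

**Lemma B.1 (One Step of the Scheme).** *Under assumption **(A)**:*

*(a) $\theta_n-2\tau\le r_n\le\theta_n$, and $r_n=\theta_n$ when $\theta_n>0$;*

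*(b) $r_n\ge\tilde r_n+\gamma_nd_n$;*

*(c) $\theta_n^2+2\gamma_nh_{n-1}|\theta_n|\le(\theta_{n-1}+\gamma_nd_n)^2$.*

*Proof.* By induction, $0\le\eta_n\le\tau$. Let $v_n\triangleq z_n-\theta_n$. Soft-thresholding gives $|v_n|\le\eta_n$, with $v_n=\eta_n$ when $\theta_n>0$. Since $r_n-\theta_n=v_n-\eta_n$, this proves (a).

The update of $z_n$ can be written as

$$z_n=\theta_{n-1}+\gamma_nd_n+(1-w_n)v_{n-1}. \tag{3}$$

Subtracting $\eta_n=(1-w_n)\eta_{n-1}+\gamma_nh_{n-1}$ gives

$$r_n=\theta_{n-1}+(1-w_n)(r_{n-1}-\theta_{n-1})+\gamma_nd_n-\gamma_nh_{n-1}.$$

This implies (b), because $r_{n-1}\le\theta_{n-1}$.

Eq. (3) also gives $|z_n|-\eta_n\le|\theta_{n-1}+\gamma_nd_n|-\gamma_nh_{n-1}$. If $\theta_n\ne0$, this reads $|\theta_n|+\gamma_nh_{n-1}\le|\theta_{n-1}+\gamma_nd_n|$, and squaring yields (c). If $\theta_n=0$, then (c) is trivial. ∎

**Lemma B.2 (Energy Inequality).** *Under assumption **(A)**,*

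$$\sum_{n=1}^N\gamma_n\Big(\psi_0(\theta_{n-1})-d_n^\top\theta_{n-1}-\frac{\gamma_n}2\|d_n\|_2^2\Big)+\frac12\|\theta_N\|_2^2\le\frac12\|\theta_0\|_2^2+\gamma_1\psi(\theta_0).$$

*Proof.* By concavity of $\phi$,

$$\sum_j\phi'(|\theta_{n-1}[j]|)\,|\theta_n[j]|\ge\psi_0(\theta_{n-1})+\psi(\theta_n)-\psi(\theta_{n-1}).$$

We sum Lemma B.1(c) over all coordinates and iterations, and insert this bound. It remains to note that $\sum_n\gamma_n(\psi(\theta_n)-\psi(\theta_{n-1}))\ge-\gamma_1\psi(\theta_0)$. This follows by summation by parts, since $\psi\ge0$ and the $\gamma_n$ are non-increasing. ∎

The next lemma is the key to the analysis. A potential that is flat near zero is unaffected by the strong shrinkage that occurs there.

**Lemma B.3 (Flat Potentials).** *Assume **(A)** and let $\kappa>0$. Let $\Phi:\mathbb R\to\mathbb R$ be non-decreasing, $C$-Lipschitz, and equal to zero on $[-\kappa-3\tau,\kappa]$. Then,*

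$$\sum_{n=1}^N\big(\Phi(\tilde r_n+\gamma_nd_n)-\Phi(\tilde r_n)\big)\le C\big(|\theta_N|+|\theta_0|+\Gamma_N\phi'(\kappa)\big).$$

*Proof.* We first show that $\Phi(\tilde r_n)\ge\Phi(r_{n-1})-C\gamma_n\phi'(\kappa)$, by considering two cases.

- If $|\theta_{n-1}|\ge\kappa$, then $h_{n-1}\le\phi'(\kappa)$, and we use the Lipschitz property.
- Otherwise, Lemma B.1(a) gives $r_{n-1}\in[-\kappa-2\tau,\kappa]$. Then $\tilde r_n\in[-\kappa-3\tau,\kappa]$, and $\Phi$ vanishes at both points.

By Lemma B.1(b) and monotonicity, the $n$-th term of the sum is thus at most $\Phi(r_n)-\Phi(r_{n-1})+C\gamma_n\phi'(\kappa)$. These terms telescope. Finally, $\Phi(r_N)\le\Phi(\theta_N)\le C|\theta_N|$ and $-\Phi(r_0)\le C|\theta_0|$. ∎

**Lemma B.4 (From $G$ to $F$).** *For the logarithmic penalty, suppose that, for all $0\le n\le N$,*

$$\sum_{t=1}^n\gamma_t\,\mathbb E[G(\theta_{t-1})]+\frac14\mathbb E\|\theta_n\|_2^2\le\Gamma_N\mathcal B. \tag{4}$$

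*Then $\mathbb E[G(\hat\theta)]\le\mathcal B$ and $\mathbb E[F(\hat\theta)]\le\Lambda_N\mathcal B$.*

*Proof.* The first claim follows from (4) with $n=N$. Since $G\ge0$, Eq. (4) also gives $\mathbb E\|\hat\theta\|_2^2\le4\Gamma_N\mathcal B$. Lemma A.1 with $b^2=\lambda\Gamma_N$ yields

$$F(\theta)\le(\Lambda_N-4)\,G(\theta)+\|\theta\|_2^2/\Gamma_N,$$

and the second claim follows. ∎

## C Proofs of the Main Propositions

### C.1 Proof of Proposition 3.1

Fix $j$ with $u[j]\neq0$. The recursion is odd in $(\theta_0[j],d_1[j],\dots,d_N[j])$, so we may assume $u[j]>0$. We omit the index $j$.

Let $\Pi$ be the projection onto $[-\kappa-3\tau,\kappa]$, and let $\Phi(r)\triangleq r-\Pi(r)$. This function satisfies the conditions of Lemma B.3 with $C=1$. We have

$$\Phi(\tilde r_n+\gamma_nd_n)-\Phi(\tilde r_n)=\gamma_nd_n-\big(\Pi(\tilde r_n+\gamma_nd_n)-\Pi(\tilde r_n)\big).$$

The term in parentheses is always at most $\min(\gamma_n|d_n|,2\kappa+3\tau)$. If $I_n=0$, then $r_{n-1}=\theta_{n-1}\ge\kappa+\tau$. In that case $\tilde r_n\ge\kappa$, and the term is non-positive. Lemma B.3 therefore gives

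$$\sum_n\gamma_nd_n\le|\theta_N|+|\theta_0|+\sum_n\Big(\gamma_n\phi'(\kappa)+I_n\min(\gamma_n|d_n|,2\kappa+3\tau)\Big).$$

We multiply by $|u[j]|$ and sum over $j$. The boundary terms are bounded by using

$$|a|\,(|b|+|b'|)\le2a^2+\frac{b^2+b'^2}{4}. \tag{5}$$

Adding the inequality of Lemma B.2 proves the result. ∎

### C.2 Proof of Proposition 3.2

Let $\Phi$ be the continuous function that vanishes on $[-\gamma/4,\gamma/4]$, has slope $2$ on $[\gamma/4,3\gamma/4]$, and satisfies $\Phi(r+\gamma)=\Phi(r)+\gamma$ for all $r$.

The assumption on $w$ means that $\tau\le\gamma/16$. Hence, Lemma B.3 applies with $\kappa=\gamma/16$ and $C=2$. Since $d_n[j]$ is an integer, each term of the sum in that lemma equals $\gamma d_n[j]$ exactly. By symmetry,

$$\Big|\sum_n\gamma\,d_n[j]\Big|\le2\big(|\theta_N[j]|+|\theta_0[j]|\big)+2\Gamma_N\phi'(\gamma/16).$$

We multiply by $|u[j]|$, use (5) with $a=2u[j]$, sum over $j$, and add Lemma B.2. ∎

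### C.3 Proof of Proposition 4.1

Let $t_n\triangleq y_nx_n^\top\theta_{n-1}$ and $\sigma_n\triangleq|\ell'(t_n)|\le1$. Then $d_n=\sigma_ny_nx_n$ and $\|d_n\|_2^2\le\sigma_n$. By Lemma A.2,

$$d_n^\top(u-\theta_{n-1})-\frac{\gamma_n}2\|d_n\|_2^2\ge\sigma_n\Big(y_nx_n^\top u-\frac{\gamma_1}2-t_n\Big)\ge f_n(\theta_{n-1})-e^{\gamma_1/2}f_n(u).$$

In Proposition 3.1, we have $\phi'(\kappa_j)\le\lambda/\kappa_j$, and the minimum vanishes unless $x_n[j]\ne0$. We apply that proposition at each horizon $n\le N$ and take expectations, using that each example is independent of the previous iterate. This gives (4) with the right-hand side

$$D(u)+\Gamma_Ne^{\gamma_1/2}f(u)+\sum_j|u[j]|\Big(\frac{\Gamma_N\lambda}{\kappa_j}+Nq_j(2\kappa_j+3\tau)\Big).$$

We have $N/\Gamma_N=L/\bar w$ and $\tau=\lambda/(L\varepsilon)$. Choose $\kappa_j=\sqrt{\lambda\bar w/(2Lq_j)}$, letting $\kappa_j\to\infty$ if $q_j=0$. The expression above then equals $\Gamma_N\mathcal B$, and Lemma B.4 concludes. ∎

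### C.4 Proof of Proposition 4.2

We use the competitor $2u$, and write $t_n\triangleq y_nx_n^\top\theta_{n-1}$. Note that $\|u\|_2^2/N\le\lambda\|u\|_1$. We first show that, in both cases and for all $n\le N$,

$$\sum_{i=1}^n\gamma\Big(\xi_i\big(2y_ix_i^\top u-1-t_i\big)+\psi_0(\theta_{i-1})\Big)+\frac14\|\theta_n\|_2^2\le96\,\Gamma_NK\lambda\|u\|_1. \tag{6}$$

**Proof of (6) in case (i):**
Here $\gamma=1$. We apply Proposition 3.1 with $\kappa_j=\kappa\triangleq1/(20K)$, which is at least $\tau$.

At iteration $i$, the terms involving a minimum add up to at most $\xi_i\cdot2K\cdot5\kappa=\xi_i/2$. We also have $\frac\gamma2\|d_i\|_2^2\le\xi_i/2$. Together, these account for the term $-\xi_i$ in (6). The remaining terms are at most

$$D(2u)+\frac{2N\lambda\|u\|_1}{\kappa}\le(8+40K)\,\Gamma_N\lambda\|u\|_1 .$$

**Proof of (6) in case (ii):**
Here $\gamma=1/K$, the directions have integer entries, and $\frac\gamma2\|d_i\|_2^2\le\xi_i/2$. By Proposition 3.2, the left-hand side of (6) is at most

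$$D(4u)+64\,\Gamma_NK\lambda\|u\|_1\le96\,\Gamma_NK\lambda\|u\|_1 .$$

**Conclusion:**
Given the past and the $i$-th example, $\xi_i$ has mean $|\ell'(t_i)|$. By Lemma A.2,

$$|\ell'(t_i)|\,\big(2y_ix_i^\top u-1-t_i\big)\ge f_i(\theta_{i-1})-6f_i(u).$$

Taking expectations in (6) thus gives (4) with $\mathcal B=6f(u)+96K\lambda\|u\|_1$.

Let $\Lambda\triangleq\log(1+B/\varepsilon)$, which is at least $\log2$. Since $\lambda\Gamma_N\le\lambda N\le2B$, we have $\Lambda_N\le5+\log2+\Lambda\le10\Lambda$. By concavity of $\phi$ on $[0,B]$, we also have $\lambda\|u\|_1\le B\psi(u)/\Lambda$. Lemma B.4 now gives the result. ∎

### C.5 Proof of Proposition 4.3

For the square loss, $\frac\gamma2\|d_n\|_2^2\le\gamma f_n(\theta_{n-1})$ and

$$d_n^\top(u-\theta_{n-1})=f_n(\theta_{n-1})-f_n(u)+\tfrac12\big(x_n^\top(u-\theta_{n-1})\big)^2. \tag{7}$$

We apply Proposition 3.1 with $\kappa_j\triangleq\mu\gamma|u[j]|/20$ for $j\in S$. By assumption, $\tau\le\kappa_j\le|u[j]|/20$. First,

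$$\sum_j|u[j]|\,\phi'(\kappa_j)\le\frac{20\lambda|S|}{\mu\gamma}.$$

Second, $I_{n,j}$ depends only on the past, and $I_{n,j}=1$ implies $|u[j]-\theta_{n-1}[j]|\ge0.9\,|u[j]|$. Given the past, the terms involving a minimum at iteration $n$ therefore have total expectation at most

$$\sum_{j\in S}5\kappa_jq_j|u[j]|\,I_{n,j}=\frac{\gamma\mu}4\sum_{j\in S}q_ju[j]^2I_{n,j}\le\frac{\gamma\mu}2\sum_{j\in S}q_j\big(u[j]-\theta_{n-1}[j]\big)^2 .$$

By the curvature assumption, this is at most $\gamma$ times the conditional expectation of the last term of (7). Hence, for all $n\le N$,

$$\sum_{t=1}^n\gamma\,\mathbb E\big[(1-\gamma)f(\theta_{t-1})+\psi_0(\theta_{t-1})\big]+\frac14\mathbb E\|\theta_n\|_2^2\le(1-\gamma)\,\Gamma_N\mathcal B .$$

Dividing by $1-\gamma$ gives (4), and Lemma B.4 concludes. ∎

### C.6 Proof of Proposition 4.4

**Part (i):**
Take $p=32$, $\lambda=\varepsilon/16$, $y=1$, and $x$ uniform on the canonical basis. At zero, the partial derivatives of $f$ equal $-1/p$, whereas $\phi'(0)=2/p$. Thus, zero is a strict local minimum of $F$, and it is the unique minimizer of the batch surrogate built at zero. We have $F(0)=1$. The all-ones vector has zero loss and penalty $2\varepsilon\log(1+1/\varepsilon)$.

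**Part (ii), construction:**
The features form two groups. The group $\mathcal A$ has $3m$ features, and the group $\mathcal D$ is indexed by the integers modulo $2m^2+1$. For every $a\in\mathcal A$ and every cyclic interval $T\subset\mathcal D$ of length $m^2$, the training set contains the example

$$x=\frac1{\sqrt2}\Big(e_a+\frac1m\mathbf 1_T\Big),\qquad y=1 .$$

All these vectors have unit norm.

**Part (ii), batch schemes:**
We show by induction that every iterate is zero on $\mathcal A$ and constant on $\mathcal D$. This holds for $\theta_0$. If it holds for $\theta_{n-1}$, the weights at iteration $n$ are constant on each group, with values $\omega_{\mathcal A}\ge\omega_{\mathcal D}>0$.

The weighted problem is then invariant under cyclic shifts of each group, and these shifts act transitively on the examples. By strict convexity of the logistic loss, all minimizers have the same vector of margins $x^\top\theta$. This vector is thus invariant under the shifts, so all its entries are equal.

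Comparing examples with the same $T$ shows that $\theta_n$ takes a constant value $\alpha$ on $\mathcal A$. Comparing consecutive intervals gives $\theta_n[j]=\theta_n[j+m^2]$ on $\mathcal D$. Since $m^2$ and $2m^2+1$ are coprime, $\theta_n$ takes a constant value $\delta$ on $\mathcal D$.

The common margin is $(\alpha+m\delta)/\sqrt2$. Replacing $(\alpha,\delta)$ by $(0,\delta+\alpha/m)$ preserves it, and changes the weighted penalty by at most

$$|\alpha|\big((2m+1/m)\,\omega_{\mathcal D}-3m\,\omega_{\mathcal A}\big).$$

This is negative unless $\alpha=0$, which completes the induction.

If $\delta\le1/m$, the loss is at least $\log(1+e^{-1/\sqrt2})>0.4$. If $\delta>1/m$, the penalty is at least $\lambda(2m^2+1)\log2>1$. In both cases, $F(\theta_n)\ge0.4$.

**Part (ii), online scheme:**
We apply Proposition 4.1 with $u=\sqrt2\log(m)\,\mathbf 1_{\mathcal A}$. Then $f(u)\le1/m$, $D(u)=12m\log^2m$, $\gamma_1\le4$, and $2m^2\le\Gamma_N\le4m^2$. For $j\in\mathcal A$, we have $q_j=1/(3m)$, and thus

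$$\beta_j\le2(3m^3)^{-1/2}+2m^{-2}.$$

It follows that $\mathcal B=O(\log(m)/\sqrt m)$. Since $\Lambda_N\le5+\log(1+2m)$, the claim follows. ∎

### C.7 Proof of Proposition 4.5

The upper bound is Proposition 4.2(ii) with $K=s$ and $B=w=1$, since $60\log(1+s^2)\le960s$.

For the lower bound, consider an $s$-uniform hypergraph with $m$ edges, whose minimum vertex cover has size $c^\star$. Take as examples the indicator vectors of the edges, all with label $1$. The indicator vector of a minimum cover has zero hinge loss, so

$$\min_{\|u\|_\infty\le1}F(u)\le\lambda c^\star\log(1+s^2).$$

Conversely, given any $\theta$, let $V\triangleq\{j:\theta[j]\ge1/(2s)\}$, and let $U$ be the number of edges disjoint from $V$. Each such edge has loss at least $1/2$. Since $\lambda\log(1+s/2)\le1/(2m)$,

$$F(\theta)\ge\frac U{2m}+\lambda|V|\log(1+s/2)\ge\lambda\,(U+|V|)\log(1+s/2).$$

Adding to $V$ one vertex from each missed edge gives a cover of size at most $U+|V|$. As $(1+s/2)^3\ge1+s^2$, an algorithm with ratio $\rho$ yields a cover of expected size at most $3\rho c^\star$.

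Suppose that $3\rho<s-1$, and choose $\nu>0$ with $3\rho<s-1-\nu$. By Markov's inequality, the cover has size at most $(s-1-\nu)c^\star$ with a probability bounded away from zero. Independent repetitions make this probability close to one. By Theorem A.1, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
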